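\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\add}{\mathrm{add}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\prt}{\mathrm{part}}

\title{Which consent rules are hard to control?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The monotone, independent and symmetric rules for group identification are the consent rules. Their two quotas may depend arbitrarily on the size of the society, but the known classification of control assumes constant quotas and so excludes even simple majority. We treat all polynomial-time computable quotas. For control by adding and by deleting individuals, we give explicit conditions on the quotas that imply NP-completeness. They are also necessary for NP-hardness, unless 3-SAT can be solved in time $2^{\ell^{o(1)}}$ for infinitely many input lengths $\ell$. For rules satisfying participation we obtain a trichotomy that also covers control by partitioning: each problem is polynomial-time solvable, NP-complete or, under the same hypothesis, neither. When the quotas are fixed proportions of the society, strictly between $0$ and $1$, adding and deleting are NP-complete even without a budget, and partitioning is NP-complete even for a single target.
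\end{abstract}

\section{Introduction}

A society often has to decide which of its own members belong to a certain group. In the model of Kasher and Rubinstein~\cite{KR}, everyone states an opinion about everyone, and a social rule turns these opinions into a set of qualified individuals. Samet and Schmeidler~\cite{SS} proved that, in a society of a given size, the monotone, independent and symmetric rules are exactly the \emph{consent rules}. Such a rule has two quotas $s$ and $t$. A claim to be qualified stands if at least $s$ individuals share it, and a claim to be unqualified stands if at least $t$ individuals share it.

Yang and Dimitrov~\cite{YD} brought the study of electoral control~\cite{BTT} to this model. An external agent wants a set $S$ of targets to be qualified, and may add individuals (GCAI), delete individuals (GCDI) or partition the society (GCPI). They classified these problems for constant $s$ and $t$. Control changes the size of the society, however, and the axioms allow different quotas at each size. Simple majority and percentage quotas lie outside their classification, and they asked what happens when the quotas depend on the number of individuals.

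We answer this question by three results. Throughout, the quotas are computable in polynomial time. Statements that a problem is not NP-hard, or not in P, assume the hypothesis (H) on 3-SAT given in Section~\ref{sec:hard}.

\begin{enumerate}
\item For \emph{every} consent rule we determine whether GCAI and GCDI are NP-hard (Theorems~\ref{thm:add} and~\ref{thm:del}, Corollary~\ref{cor:all}). The answer depends on a width that can be read off the quotas. No relation between the quotas at different sizes is assumed.
\item Suppose that the rule satisfies \emph{participation}: nobody is harmed by the arrival of a supporter or helped by the arrival of an opponent. Then each of GCAI, GCDI and GCPI has an explicit set of critical sizes. The problem is in P if this set is finite, NP-complete if its gaps are polynomially bounded, and neither otherwise (Theorem~\ref{thm:tri}).
\item Under participation and a further regularity condition, we classify adding and deleting without a budget, and partitioning for a single target (Theorems~\ref{thm:nobudget} and~\ref{thm:single}). Constant and proportional quotas both meet these conditions. For proportional quotas all these problems are NP-complete.
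\end{enumerate}
Table~\ref{tab} lists some special cases.

\begin{table}[ht]
\caption{Some consequences of our results. Here $n$ is the size of the society to which the rule is applied, and $0<\alpha,\beta<1$ are rational. The first row gives the conditions for NP-completeness; its other cases are in P. Its first three entries, and hardness for $t=2$ in its last entry, are due to~\cite{YD}. ``Int.'' means neither in P nor NP-hard under (H). A dash marks a case that we do not classify.}
\label{tab}
\centering\small
\begin{tabular}{llllll}\toprule
Quotas & GCAI & GCDI & GCPI & No budget & GCPI, $|S|=1$\\ \midrule
constant $s,t$ & $s\ge2$ & $t\ge3$ & $t\ge2$ & $s\ge2$, $t\ge3$ & $s\ge3$, $t\ge2$\\
$s=\lceil\alpha n\rceil$, $t=\lceil\beta n\rceil$ & NP-c & NP-c & NP-c & NP-c & NP-c\\
$s=1+\lfloor\log_2\log_2(n+1)\rfloor$, $t=1$ & NP-c & NP-c & NP-c & NP-c & NP-c\\
$s=1+\log^* n$, $t=1$ & NP-c & Int. & Int. & -- & --\\
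$s=n$, $t=1$ & P & P & NP-c & P & P\\ \bottomrule
\end{tabular}
\end{table}

The work closest to ours is~\cite{YD}. Later papers study destructive control and bribery~\cite{ERY}, parameterized bribery~\cite{BBKL}, further rules and objectives~\cite{Junker}, and restricted domains~\cite{YD2}. We are not aware of a classification for quotas that change during the attack. Two of our reductions build on gadgets from~\cite{YD}, as we indicate where they occur. The new difficulty is that the agent also chooses the size of the society, and with it the quotas. A reduction must exclude every unintended size, using only the features that the given rule happens to have.

In voting, the counterparts of our theorems are the classifications of pure scoring rules for possible winners~\cite{BD} and for control~\cite{HHS}. From them we take the idea of inspecting the rule at a polynomially large size and choosing a reduction accordingly. Purity links the scoring vectors of consecutive lengths, much as participation links consecutive quotas. Our first result needs no such link. The intermediate problems in Theorem~\ref{thm:tri} arise from long gaps between hard sizes, as in Ladner's construction~\cite{Ladner}.

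Section~\ref{sec:def} contains the definitions. Section~\ref{sec:all} treats arbitrary consent rules, and Section~\ref{sec:part} treats those satisfying participation. Section~\ref{sec:single} concerns unlimited budgets and single targets. Section~\ref{sec:concl} states what remains open.

\section{Basic notation and definitions}\label{sec:def}

We write $[x,y]$ for the set of integers between $x$ and $y$.

\subsection{Social rules}

A \emph{profile} over a finite set $N$ is a map $\varphi:N\times N\to\{0,1\}$. For $a'\ne a$, we call $a'$ a \emph{supporter} of $a$ if $\varphi(a',a)=1$, and an \emph{opponent} of $a$ otherwise. Nobody is her own supporter or opponent. The \emph{type} of $a$ is $\varphi(a,a)$. A \emph{society} is a subset of $N$.

A \emph{threshold} is an integer function $p$ with $0\le p(n)\le n$ for all $n\ge1$. Its \emph{tolerance} is
\[
q(n)=n-1-p(n).
\]
A \emph{consent rule} $f$ is a pair of thresholds $(p_0,p_1)$, with tolerances $(q_0,q_1)$. A member of a society $T$ who has type $i$ is \emph{qualified} in $T$ if she has at least $p_i(|T|)$ supporters in $T$. Equivalently, she has at most $q_i(|T|)$ opponents in $T$. The set of qualified members is $f(\varphi,T)$, and $f(\varphi,\emptyset)=\emptyset$. Note that $p_i(n)=0$ accepts everybody of type $i$, while $q_i(n)=-1$ accepts nobody of that type.

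Quotas $s(n)$ and $t(n)$ correspond to
\[
p_1(n)=\min\{s(n)-1,\,n\},\qquad p_0(n)=\max\{n+1-t(n),\,0\}.
\]
The rules characterized in~\cite{SS} are those with $p_1\le p_0$. As in~\cite{YD}, this inequality is not needed. The rule is fixed, and we always assume that $p_0(n)$ and $p_1(n)$ are computable in time polynomial in $n$.

The rule satisfies \emph{participation} if $p_0,p_1,q_0,q_1$ are all nondecreasing. This says precisely that a qualified individual remains qualified when a supporter joins or an opponent leaves. In each step from $n$ to $n+1$, exactly one of $p_i$ and $q_i$ then increases, and it increases by one.

\subsection{Group control}

Each problem receives $N$, a profile $\varphi$ and a nonempty set $S\subseteq N$ of \emph{targets}. A society $X$ is \emph{successful} if $S\subseteq f(\varphi,X)$.

\begin{description}
\item[Group Control by Adding Individuals (GCAI).] We are also given an unsuccessful society $T\supseteq S$ and a budget. Can $T$ be made successful by adding at most that many members of $N\setminus T$?
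\item[Group Control by Deleting Individuals (GCDI).] The society $N$ is unsuccessful, and we are given a budget. Can $N$ be made successful by deleting at most that many members of $N\setminus S$?
\item[Group Control by Partitioning of Individuals (GCPI).] The society $N$ is unsuccessful. Is there a partition $(U,W)$ of $N$ for which the society of \emph{survivors} $V=f(\varphi,U)\cup f(\varphi,W)$ is successful?
\end{description}
All three problems belong to NP. An individual's status depends only on the opinions about her. In our reductions we can therefore choose the supporters of different individuals independently. Unspecified opinions are arbitrary.

\subsection{Some NP-hard problems}\label{sec:hard}

We reduce from 3-SAT and its standard graph versions~\cite{GJ}. From a nonempty formula of length $\ell$ one can compute a graph $G=(F,E)$ with $E\ne\emptyset$ and an integer $1\le h<|F|$ with the following property. The formula is satisfiable if and only if $G$ has a vertex cover of size $h$, or equivalently an independent set of size $h'=|F|-h$.

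Throughout, $m$ is an integer, polynomial in $\ell$, that bounds both $|F|+|E|$ and the total number of clauses and literals (two for each variable). We take $m$ larger than any constant that depends only on the rule.

To show that a problem is not NP-hard, or not in P, we use the following strengthening of $\mathrm P\ne\mathrm{NP}$.
\begin{itemize}
\item[(H)] For every deterministic algorithm deciding 3-SAT there is $\varepsilon>0$ such that, for all large $\ell$, its worst-case running time on inputs of length at most $\ell$ exceeds $2^{\ell^\varepsilon}$.
\end{itemize}

Let $\omega$ be a nondecreasing function computable in time polynomial in its argument. We say that $\omega$ \emph{grows polynomially} if $\omega(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. A control problem is \emph{governed by} $\omega$ if the following two conditions hold.
\begin{itemize}
\item[(U)] Instances with $n$ individuals can be solved in time $n^{O(\omega(n)^2+1)}$.
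\item[(L)] There are an increasing polynomial $\pi$ and a polynomial-time algorithm which, given a formula of length $\ell$ and a unary integer $n$ with $\omega(n)\ge\pi(\ell)$, outputs an equivalent instance of the control problem.
\end{itemize}

\begin{lemma}\label{lem:gov}
Let a control problem be governed by $\omega$. It is in P if $\omega$ is bounded, and NP-complete if $\omega$ grows polynomially. Under (H), it is not NP-hard if $\omega$ does not grow polynomially, and it is not in P if $\omega(n)=n$ infinitely often.
\end{lemma}

\begin{proof}
The first two claims follow from (U) and (L), respectively.

If $\omega$ does not grow polynomially, then $\omega(n)=n^{o(1)}$ along an infinite sequence of values $n$. Suppose that a reduction from 3-SAT creates at most $\ell^c$ individuals. Together with (U), it takes time $2^{\ell^{o(1)}}$ along the sequence $\ell=\lfloor n^{1/c}\rfloor$. This contradicts (H).

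Finally, suppose that the problem is in P and that $\omega(n)=n$ infinitely often. Decide a formula by applying (L) with the least suitable $n$. Given a large $n$ with $\omega(n)=n$, take the largest $\ell$ with $\pi(\ell)\le n$. All formulas of length at most $\ell$ are decided in time polynomial in $n$, and hence in $\ell$. This also contradicts (H).
\end{proof}

\section{Arbitrary consent rules}\label{sec:all}

In this section the quotas at different sizes are unrelated. Call a size $b$ \emph{proper} if $p_i(b)\ge1$ and $q_i(b)\ge1$ for some type $i$. At any other size, each type is always accepted, never accepted, or accepted only unanimously. We shall see that control is hard exactly when there are enough proper sizes that the agent cannot bypass by stopping at a nearby size.

\subsection{Adding individuals}

For $j<b$, type $i$ \emph{separates $j$ from $b$} if $p_i(j)\ge1$ and $q_i(j)<q_i(b)$. For $k\ge1$, a size $b>k$ is \emph{$k$-hard for adding} if it is proper and every $j\in[b-k,b-1]$ is separated from $b$ by some type. The \emph{width} $\omega_\add(n)$ is the largest $k$ for which some $b\le n$ is $k$-hard for adding, or $0$ if there is none.

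\begin{theorem}\label{thm:add}
For every consent rule, GCAI is governed by $\omega_\add$.
\end{theorem}

\begin{proof}
We first prove (U). Let $X\supseteq T$ be a smallest successful society, and put $b=|X|$. Suppose that some $j\in[|T|,b-1]$ is separated from $b$ by no type. Take a society of size $j$ between $T$ and $X$. Each target either has threshold $0$ there, or has no more opponents and at least the same tolerance as in $X$. This society is successful, a contradiction.

If $b$ is proper, it follows that $|X\setminus T|\le\omega_\add(n)$, and we can try all such additions. For each improper size, success only requires that certain types do not occur in $S$ and that all opponents of certain targets are absent. This can be tested in polynomial time.

For (L), let $b$ be $m^7$-hard for adding. Since there are only two types, we can choose $R\in\{1,m^2,m^4\}$ so that each type is either \emph{small}, meaning $p_i(b)\le R$, or \emph{large}, meaning $p_i(b)\ge m^2R$. Let $P(j)$ be the maximum of $p_i(j)$ over the small types, or $0$ if there is none. Call $j\in[b-m^2R,b]$ \emph{admissible} if $q_i(j)\ge q_i(b)$ for every large type. The size $b$ is admissible. An admissible $j<b$ is separated from $b$ by a small type, so $P(j)\ge1$.

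In both constructions below, $N\setminus T=F$ and $|T|\ge b-m^2R>m^6$. The society $T$ consists of the listed targets and arbitrary further individuals. For each large type with $q_i(b)\ge0$ we create a target of that type, called a \emph{guard}. She has exactly $q_i(b)$ opponents, all in $T$. This is possible because $q_i(b)\le b-1-m^2R$. A society of size $j\le b$ containing $T$ qualifies all guards if and only if $j$ is admissible.

\medskip\noindent\textbf{Case $P(b)=0$.}
A type $i$ witnessing that $b$ is proper must be large. Let $|T|=b-h'$, and let the budget be $h'$. For each small type create a target without supporters. For each edge create a target of type $i$, opposed exactly by its two endpoints and by $q_i(b)-1$ members of $T$.

At each size below $b$, a guard or a target without supporters is unqualified. In particular, $T$ is unsuccessful. At size $b$ these targets are all qualified, and the edge targets are all qualified if and only if the $h'$ added vertices are independent.

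\medskip\noindent\textbf{Case $P(b)\ge1$.}
Start with $b'=b$. While some admissible $j\in[b'-h,b'-1]$ has $P(j)<P(b')$, replace $b'$ by $j$. There are fewer than $R$ replacements, so $b'-h\ge b-Rh\ge b-m^2R$ throughout.

Let $|T|=b'-h$, and let the budget be $h$. For each edge and each small type create a target supported exactly by the two endpoints and by $P(b')-1$ members of $T$. Adding a vertex cover of size $h$ gives a successful society of size $b'$. Conversely, a successful society within the budget has an admissible size $j\in[b'-h,b']$. Since $P(j)\ge P(b')$, it contains an endpoint of every edge. This also shows that $T$ is unsuccessful.
\end{proof}

\subsection{Deleting individuals}

Deletion is not simply the reverse of addition. A target who excludes large societies by having few supporters also forces these supporters to stay. If her tolerance is small, this leaves the agent almost no choice. The definition of the width must take this into account.

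For $j>b$ and $k\ge1$, type $i$ \emph{$k$-separates $j$ from $b$} if at least one of the following holds:
\begin{itemize}
\item[(D1)] $q_i(b)\ge k$ and $p_i(j)>p_i(b)$;
\item[(D2)] $q_i(b)\ge1$ and $q_i(j)\le q_i(b)$;
\item[(D3)] $q_i(b)\ge0$ and $q_i(j)=-1$.
\end{itemize}
A size $b>2k$ is \emph{$k$-hard for deleting} if it is proper and every $j\in[b+1,b+k]$ is $k$-separated from $b$ by some type. Such a size is also $k'$-hard for $1\le k'\le k$. Let $\omega_\del(n)$ be the largest $k$ for which some $b\le n$ is $k$-hard for deleting, or $0$ if there is none.

\begin{theorem}\label{thm:del}
For every consent rule, GCDI is governed by $\omega_\del$.
\end{theorem}

\begin{proof}
Given $b$ and $k$, call type $i$ \emph{unanimous} if $q_i(b)=0$, \emph{strict} if $1\le q_i(b)<k$, and \emph{lenient} if $q_i(b)\ge k$.

We first prove (U). Put $k=\omega_\del(n)+1$ and $L=2k^2$, so that no size up to $n$ is $k$-hard. Let $X$ be a largest successful society, and put $b=|X|$. We consider only the types that occur in $S$. Each of them is unanimous, strict or lenient. Let $N_b$ be the set of individuals who oppose no target of a unanimous type, and put $n'=|N_b|$. Then $X\subseteq N_b$. We claim that one of the following holds:
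\begin{itemize}
\item[(a)] every type under consideration has $p_i(b)=0$ or $q_i(b)=0$;
\item[(b)] $b\le L$ or $n'\le b+L$;
\item[(c)] some target of a strict type has at most $b+L$ supporters in $N_b$.
\end{itemize}
In case (a), every $b$-element subset of $N_b$ containing $S$ is successful. In case (b), there are $n^{O(L)}$ candidates for $X$. In case (c), $X$ consists of that target, fewer than $k$ of her opponents, and all but at most $L+k$ of her supporters in $N_b$. Again there are $n^{O(L)}$ candidates. Trying every $b$ therefore proves (U).

Suppose that (a), (b) and (c) all fail. Call $j\in[b,n']$ \emph{admissible} if $q_i(j)\ge0$ for every unanimous type and $p_i(j)\le p_i(b)$ for every lenient type. The size $b$ is admissible, and we have two facts.
\begin{itemize}
\item[(F1)] A society of admissible size between $X$ and $N_b$ qualifies all targets of unanimous and lenient types.
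\item[(F2)] If $j$ is admissible and $j'\in[j+1,n']$ is not, then $j'$ is $k$-separated from $j$.
\end{itemize}
The first is immediate. For the second, a violating unanimous type satisfies (D3). A violating lenient type has $q_i(j)\ge q_i(b)\ge k$ and $p_i(j')>p_i(b)\ge p_i(j)$, so it satisfies (D1).

If there is no strict type, then (F1) and the maximality of $X$ show that no $j>b$ is admissible. The size $b$ is proper because (a) fails. By (F2) and the failure of (b), it is $k$-hard, a contradiction.

So there is a strict type. Let $P(j)$ be the maximum of $p_i(j)$ over the strict types. Consider a society of admissible size $j>b$ between $X$ and $N_b$. By maximality and (F1), it fails to qualify some target of a strict type. She has at least $b-k$ supporters in $X$, and more than $b+L$ in $N_b$. Hence
\begin{equation}\label{eq:P}
P(j)>\max\{b-k,\ b+L-(n'-j)\}\qquad\text{for every admissible }j>b.
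\end{equation}
We next show that
\begin{equation}\label{eq:P2}
P(j)\ge j-k\qquad\text{for every admissible }j\le b+L.
\end{equation}
This holds for $j=b$. Suppose that $\lambda=P(j)<j-k$ for an admissible $j\in[b+1,b+L]$. Let $j^*\ge j$ be the largest admissible size with $P(j^*)\le\lambda$. By~\eqref{eq:P} we have $n'-j^*>b+L-\lambda>k$ and $P(j^*)\ge1$. Every strict type has $q_i(j^*)\ge j^*-1-\lambda\ge k$, so $j^*$ is proper. Each $j'\in[j^*+1,j^*+k]$ is either inadmissible or satisfies $P(j')>\lambda$. It is thus $k$-separated from $j^*$, by (F2) or (D1). So $j^*$ is $k$-hard, and this contradiction proves~\eqref{eq:P2}.

Let $\mu(j)=j-1-P(j)$, the least tolerance at size $j$ of a strict type. Then $\mu(b)\ge1$, while~\eqref{eq:P2} gives $\mu(j)<k$ for all admissible $j\le b+L$. Take an admissible $j\le b+L-k$ with $\mu(j)\ge1$. It is proper by~\eqref{eq:P2}, but it is not $k$-hard. Some $j'\in[j+1,j+k]$ is therefore not $k$-separated from it. This $j'$ is admissible by (F2), and $\mu(j')>\mu(j)$ because (D2) fails. Starting from $b$ and taking $k-1$ such steps, we reach an admissible size at most $b+k^2$ with $\mu\ge k$. This contradiction proves the claim.

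\medskip
For (L), let $b$ be $k$-hard for deleting, where $k=3m$. We now consider both types. Put $g=h'$ if there is a strict type, and $g=h$ otherwise. Let $N=S\cup F$ with $|S|=b-g$, and let the budget be $|F|-g$. All reachable sizes lie in $[b,b+k]$.

For each lenient type, $S$ contains a target with exactly $p_i(b)$ supporters, all in $S$. There is room because $p_i(b)\le b-1-k$. For each type with $q_i(b)\ge0$, it contains a target without opponents, and all unused places in $S$ are filled with further such targets. These targets are all qualified at size $b$. At any larger size satisfying (D1) or (D3), one of them is unqualified. For a lenient type, (D2) implies (D1). So a successful society of reachable size $j>b$ must satisfy (D2) for a strict type.

If there is a strict type, create a target for each edge and each strict type $i$. She is opposed exactly by the two endpoints and by $q_i(b)-1$ members of $S$. In a successful society within the budget, the retained vertices are independent, and there are at least $h'$ of them. Conversely, retaining exactly $h'$ independent vertices gives a successful society.

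If there is no strict type, only size $b$ can be successful, and some lenient type $i$ has $p_i(b)\ge1$. For each edge create a target of this type, supported exactly by the two endpoints and by $p_i(b)-1$ members of $S$. A society of size $b$ containing $S$ is successful if and only if its $h$ vertices cover all edges.

In both cases $N$ is unsuccessful, as required.
\end{proof}

Lemma~\ref{lem:gov} now gives the classification.

\begin{corollary}\label{cor:all}
For every consent rule, GCAI is NP-complete if $\omega_\add$ grows polynomially, and under (H) it is not NP-hard otherwise. It is in P if $\omega_\add$ is bounded. The same statements hold for GCDI and $\omega_\del$.
\end{corollary}

\section{Consent rules satisfying participation}\label{sec:part}

From now on the rule satisfies participation. The criteria then become simpler, and they extend to partitioning. Define the sets of \emph{critical sizes}
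\begin{align*}
J_\add&=\{b\ge2:\ q_i(b)>q_i(b-1)\text{ and }p_i(b)\ge1\text{ for some }i\},\\
J_\del&=\{b\ge1:\ p_i(b+1)>p_i(b)\text{ and }q_i(b)\ge1\text{ for some }i\},\\
J_\prt&=\{b\ge1:\ p_i(b+1)>p_i(b)\text{ and }q_i(b)\ge0\text{ for some }i\}.
\end{align*}
A set of integers is \emph{dense} if, for some constant $c$, it meets $[n,n^c]$ for all large $n$.

\begin{theorem}\label{thm:tri}
Let a consent rule satisfy participation. Each of GCAI, GCDI and GCPI is in P if its set of critical sizes is finite, and NP-complete if this set is dense. Under (H), it is neither in P nor NP-hard in all other cases.
\end{theorem}

We prepare the proof with a gadget that is used again in Section~\ref{sec:single}. Let $p$ be a threshold such that $p$ and its tolerance $q$ are nondecreasing. A \emph{corner} of $p$ is a size $b\ge2$ with $p(b-1)=p(b)<p(b+1)$. Every smaller size has a smaller tolerance, and every larger size has a larger threshold. A corner is \emph{$m$-good} if $b\ge4m$, $p(b)\ge2$, $q(b)\ge1$, and
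\begin{itemize}
\item[(G1)] $p(b)\ge m$, or $p$ is constant on $[b-m,b]$;
\item[(G2)] $q(b)\ge m$, or $q$ is constant on $[b,b+m]$.
\end{itemize}

\begin{lemma}\label{lem:select}
Given $(G,h)$ and an $m$-good corner $b$ of $p$, one can construct, in time polynomial in $b$, a set $C$ of at least $b-m$ individuals with threshold $p$, and opinions of $C\cup F$ about them, with the following properties. Call $X\subseteq F$ a \emph{selection} if all of $C$ is qualified in $C\cup X$.
\begin{enumerate}
\item A selection exists if and only if $G$ has a vertex cover of size $h$. In that case there is one with $|C\cup X|=b$.
\item Neither $\emptyset$ nor $F$ is a selection.
\item If $p(b)<m$, every member of $C$ has at most $p(b)+1$ supporters.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Case $q(b)\ge m$.} Let $|C|=b-h$. The set $C$ contains one individual for each edge and, if $p(b)\ge m$, one \emph{counter}. Its other members, at least $b-m\ge p(b)+1$ in number, are \emph{anchors}. The supporters are exactly as follows:
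\begin{itemize}
\item an anchor is supported by $p(b)$ other anchors;
\item an edge individual is supported by $p(b)-1$ anchors and the two endpoints;
\item the counter is supported by $p(b)-h$ anchors and all of $F$.
\end{itemize}
The anchors are qualified if and only if $|X|\le h$. The counter has exactly $q(b)$ opponents, all in $C$, so she is qualified if and only if $|X|\ge h$. If there is no counter, $p$ is constant on $[b-h,b]$ by (G1). Either way, a selection has at most $h$ members and faces the threshold $p(b)$, so it covers all edges. Conversely, every vertex cover of size $h$ is a selection.

\medskip\noindent\textbf{Case $q(b)<m$.} Here $p(b)\ge m$, and $q$ is constant on $[b,b+m]$. Let $|C|=b-h'$. For each edge, one member of $C$ is opposed exactly by the endpoints and by $q(b)-1$ members of $C$. Every other member has exactly $q(b)$ opponents, all in $C$. The latter are qualified if and only if $|X|\ge h'$. The tolerance is then $q(b)$, so the selections are the independent sets of size at least $h'$.

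Properties 2 and 3 can be read off the constructions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Let $J$ be the relevant set, and let $\omega(n)$ be its largest element not exceeding $n$, or $0$ if there is none. This function grows polynomially if and only if $J$ is dense, and $\omega(n)=n$ for $n\in J$. By Lemma~\ref{lem:gov} it suffices to show that the problem is governed by $\omega$. For (L) we may assume that we are given a large $b\in J$, witnessed by a type that witnesses infinitely many elements of $J$. We write $p,q$ for the threshold and tolerance of this type.

\medskip\noindent\textbf{Adding.}
Take a smallest successful $X\supseteq T$ and remove one added individual. Some target, say of type $i$, becomes unqualified. Hence $q_i(|X|-1)<q_i(|X|)$ and $p_i(|X|-1)\ge1$. Thus $|X|\in J_\add$, and exhaustive search gives (U).

For (L), both $p$ and $q$ are eventually positive. So a large $b$ is $\lfloor b/2\rfloor$-hard for adding, and Theorem~\ref{thm:add} applies.

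\medskip\noindent\textbf{Deleting.}
Let $X$ be a largest successful society, of size $j$. If $j\le\omega(n)$, we find it by exhaustive search. Otherwise each type occurring in $S$ has $q_i(j)=0$ or $p_i(j+1)=p_i(j)$. Define $N_j$ as in the proof of Theorem~\ref{thm:del}. Any member of $N_j\setminus X$ could join $X$ without destroying success, so $X=N_j$. This proves (U).

For (L), both $p$ and $q$ are again eventually positive. Let $k$ be large and $b\ge8k^2$. If $q(b)\ge k$, then $b$ is $k$-hard for deleting by (D1). Otherwise $q$ takes fewer than $k$ values on $[b/2,b]$, so it is constant on $k+1$ consecutive sizes there. The first of them is $k$-hard by (D2). Now apply Theorem~\ref{thm:del}.

\medskip\noindent\textbf{Partitioning.}
Some target, say of type $i$, is unqualified in $N$. In a solution she is qualified in her part $U$. Hence $q_i(|U|)\ge0$ and $p_i(|U|)<p_i(n)$. So $J_\prt$ meets $[|U|,n-1]$, and $|U|\le\omega(n)$. This proves (U).

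For (L), $p$ is unbounded and $q$ is eventually nonnegative. Let $b\ge m^8$. All individuals will have the witnessing type. We use one of two reductions.

\medskip\noindent\emph{Case $q(b)\ge m^3$.}
We first find an $m$-good corner $b'\le b$ with $q(b')\ge m$. Let $b_1$ be the least size with $q(b_1)=q(b)$. It exceeds $m^3$, and it is a corner because $q(b+1)=q(b)$. If $p(b_1)\ge m$, take $b'=b_1$. Otherwise $p$ is constant on some $m+1$ consecutive sizes in $[b_1/2,b_1]$. Let $b'\le b_1$ be the last size at which $p$ has this value. Then $q(b')\ge m^3/2-1-m\ge m$, and $b'$ is $m$-good.

Apply the first construction of Lemma~\ref{lem:select} to $b'$, and put $S=C$. Every vertex is supported exactly by the members of $C$. Add $2b'$ \emph{outcasts}, who support nobody and have no supporters. The anchors are unqualified in $N$.

$(\Rightarrow)$ Take a selection $X$ of size $h$, and put $U=C\cup X$. All of $U$ survives, since each vertex has $b'-h\ge p(b')$ supporters. Nobody in the other part has a supporter there. Thus $V=U$, which is successful.

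$(\Leftarrow)$ In a solution, every anchor lies in a part of size at most $b'$. Since $|N|>2b'$, all anchors lie in the same part $U$, and the other part $W$ has threshold greater than $p(b')$. No member of $C$ has more than $p(b')$ supporters outside the anchors. Hence $C\subseteq U$. Removing the outcasts from $U$ harms nobody, by participation. Therefore $U\cap F$ is a selection.

\medskip\noindent\emph{Case $q(b)<m^3$.}
We use the variable and clause gadgets of~\cite[Theorem~5]{YD}, and add individuals who fix the sizes of all three societies. Put $K=m^3$. The function $q$ takes at most $K$ values on $[b/8,b/4]$. So there is an integer $L$ in this interval such that $q$ has a constant value $c\in[0,K-1]$ on $[L,L+K+m]$.

Create a set $A$ of $L$ individuals containing an individual $z$, and a set $O$ of $L$ further individuals. Create literal individuals $a_x,a_{\bar x}$ for each variable $x$, and one individual for each clause. The targets are the members of $A$ and the individuals $a_x$. Fix $A'\subseteq A\setminus\{z\}$ and $O'\subseteq O$, each of size $c$. The opponents are exactly as follows.
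\begin{center}
\begin{tabular}{ll}\toprule
Individual & Opponents\\ \midrule
a member of $A\setminus\{z\}$ & $O$\\
$z$ & $O$, $A'$ and all clause individuals\\
$a_x$ & $A'$, $O'$ and $a_{\bar x}$\\
a clause individual & $O'$ and the individuals of its literals\\
$a_{\bar x}$, or a member of $O$ & everybody else\\ \bottomrule
\end{tabular}
\end{center}
Since $|N|\le2L+m\le b$, every society has tolerance below $K$. In particular, $z$ is unqualified in $N$.

$(\Rightarrow)$ Given a satisfying assignment, let $U$ consist of $A$ and the false literals. Both parts have sizes in $[L,L+m]$, and hence tolerance $c$. By the table, the survivors are exactly the targets. The society $S$ also has tolerance $c$, and nobody has more than $c$ opponents in it.

$(\Leftarrow)$ In a solution, each member of $A$ shares her part with fewer than $K$ members of $O$. Since $L\ge2K$, all of $A$ lies in one part $U$, and $L\le|U|\le L+K+m$. The tolerance in $U$ is thus $c$, and $A'$ exhausts it for $z$. So $O$ and all clause individuals lie in $W$, which therefore also has tolerance $c$.

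Each $a_x$ has $c$ opponents from $A'\cup O'$ in her part, so $a_{\bar x}$ lies in the other part. No member of $O$ survives, so $L\le|V|\le L+m$. Since $A'\subseteq V$ and $z$ is qualified in $V$, no clause individual survives. Every clause therefore has a literal in $W$. Making the literals in $W$ true satisfies the formula.
\end{proof}

\section{Unlimited budgets and single targets}\label{sec:single}

Hardness gives little protection if it disappears once the agent can spend more, or if it requires many targets. We now examine both possibilities, still assuming participation. For few targets only partitioning is of interest. Indeed, GCAI and GCDI are fixed-parameter tractable in $|S|$ for every consent rule: guess the final size and add it as an equation to the integer programs of~\cite[Theorem~9]{YD}.

Call a threshold \emph{flexible} if its set of corners is dense. This holds if $p(n)=\alpha n+O(1)$ with $0<\alpha<1$, since the corners then have bounded gaps. It also holds for $\lceil\sqrt n\,\rceil$ and $\lfloor\log_2\log_2(n+1)\rfloor$.

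Call a threshold \emph{rigid} if it has finitely many corners. Then either $p$ is eventually a constant $d\ge0$, or $q$ is eventually a constant $c\ge-1$. We speak of a \emph{support-$d$} or a \emph{veto-$c$} threshold, respectively. Constant quotas $s,t$ give a support-$(s-1)$ and a veto-$(t-2)$ threshold. If both thresholds are rigid, $n_0$ denotes a positive constant, larger than the limits involved, from which on both have their eventual form.

The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:good}
For a flexible threshold, an $m$-good corner of size $m^{O(1)}$ can be found in time $m^{O(1)}$.
\end{lemma}

\begin{theorem}\label{thm:nobudget}
Let a consent rule satisfy participation, and let each of its thresholds be flexible or rigid. With budget $|N|$, both GCAI and GCDI are NP-complete if some threshold is flexible, or if one is veto-$c$ with $c\ge1$ and the other is support-$d$ with $d\ge1$. Otherwise both are in P.
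\end{theorem}

\begin{proof}
For a flexible threshold, apply Lemmas~\ref{lem:good} and~\ref{lem:select} with $S=C$ and $N=C\cup F$. For GCAI, put $T=C$.

In the second hard case, take a large set $S$ of targets, again with $T=S$, and one further individual for each literal. Each clause has a target of the support type, supported exactly by its literals and by $d-1$ members of $S$. Each variable has a target of the veto type, opposed exactly by its two literals and by $c-1$ members of $S$. The other targets have no opponents. A society containing $S$ is successful if and only if its literals are consistent and meet every clause. Neither $S$ nor $N$ is successful.

In the remaining cases, first try all societies of size at most $n_0$. Suppose that no threshold is support-$d$ with $d\ge1$. Then success passes to subsocieties that contain $S$ and have size at least $n_0$, so it only remains to test the smallest permitted society. Otherwise no threshold is veto-$c$ with $c\ge1$. It then suffices to test the society of all individuals who oppose no target of a veto type.
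\end{proof}

In the hard cases of Theorem~\ref{thm:nobudget}, no polynomial-time algorithm finds an attack within any factor of the cheapest one, unless $\mathrm P=\mathrm{NP}$.

We turn to partitioning. The idea for a flexible threshold is to give the target exactly enough support for a society of a certain size. She is then qualified only if a prescribed set is eliminated entirely in the first stage. Eliminating this set is a selection problem for the dual threshold.

\begin{theorem}\label{thm:single}
Let a consent rule satisfy participation, and let each of its thresholds be flexible or rigid. GCPI with $|S|=1$ is NP-complete if some threshold is flexible, or if one is veto-$c$ with $c\ge0$ and the other is support-$d$ with $d\ge2$. Otherwise it is in P.
\end{theorem}

\begin{proof}
Write $S=\{z\}$.

\medskip\noindent\textbf{A flexible threshold $p$.}
All individuals will have this threshold. Its \emph{dual} is $p^*(n)=q(n)+1$, with tolerance $p(n)-1$. The corners of $p^*$ interlace those of $p$, so $p^*$ is flexible. An individual is unqualified under $p$ if and only if she is qualified under $p^*$ after supporters and opponents are exchanged.

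Take an $m$-good corner $b$ of $p^*$, apply Lemma~\ref{lem:select}, and make this exchange. We obtain a set $C$ with $|C|\ge3m$, and opinions about $C$, such that:
\begin{itemize}
\item[(i)] $G$ has a vertex cover of size $h$ if and only if, for some $X\subseteq F$, no member of $C$ is qualified in $C\cup X$;
\item[(ii)] if $q(b)+1<m$, every member of $C$ has at most $q(b)+2$ opponents in $C\cup F$.
\end{itemize}

The tolerance increases at every corner. By flexibility we can therefore find a corner $v_0\ge m^3$ of $p$, of polynomial size, with $q(\lfloor v_0/4\rfloor)\ge q(b)+2$. We distinguish two cases.
\begin{itemize}
\item \emph{Case 1: $q(v_0)\ge m$.} Put $v=v_0$.
\item \emph{Case 2: $q(v_0)<m$.} Then (ii) applies. Since $q$ takes at most $m$ values on $[v_0/2,v_0]$, we can choose $v$ such that $q$ is constant on $[v-m,v+1]\subseteq[v_0/2,v_0]$.
\end{itemize}
In both cases $p(v+1)>p(v)$.

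Let $Y$ be a set of $v$ individuals that contains $F$ and $z\notin F$ and is disjoint from $C$. Put $N=Y\cup C$. The target $z$ has exactly $p(v)$ supporters, all in $Y$. We choose them disjoint from $F$ in Case~1, and so as to include $F$ in Case~2. The members of $Y\setminus\{z\}$ have no opponents. All members of $Y\setminus F$ support all members of $C$. Note that $z$ is unqualified in every society larger than $v$, including $N$.

$(\Rightarrow)$ Take $X$ as in (i), and put $U=Y\setminus X$ and $W=C\cup X$. The target survives. Indeed, in Case~1 she retains all her supporters, and in Case~2 we have $q(|U|)=q(v)$. Both parts have nonnegative tolerance, so the rest of $Y$ survives as well. Hence $V=Y$, where $z$ is qualified.

$(\Leftarrow)$ Consider a solution. Then $z\in V$ and $|V|\le v$. We claim that one of the parts, which we call $U$, survives entirely. In Case~1, take the part containing $z$. Its tolerance is nonnegative, and every member of $C$ is supported by all supporters of $z$. In Case~2, take the larger part. Its size is at least $v_0/4$, so its tolerance is at least $q(b)+2$, and we use (ii). This proves the claim.

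It follows that $|U|\le v$. The other part $W$ thus has at least $|C|$ members, and so its tolerance is nonnegative. Hence all of $Y$ survives, and $|V|\le v$ gives $V=Y$. Consequently $C\subseteq W$, and no member of $C$ is qualified in $W$. By participation this remains true when their supporters in $Y\setminus F$ are removed from $W$. So $X=W\cap F$ satisfies (i).

\medskip\noindent\textbf{A veto-$c$ and a support-$d$ threshold, with $c\ge0$ and $d\ge2$.}
We extend the idea of~\cite[Theorem~10]{YD}. The target $z$ has the veto type. Her supporters are the literal individuals and $n_0+c$ helpers, none of whom has an opponent. Fix a set $H$ of $c$ helpers. The opponents of $z$ are the following.
\begin{itemize}
\item For each clause, there are $2c+1$ individuals of the veto type. Each is opposed exactly by $H$ and the literals of the clause.
\item For each variable, there are $2c+1$ disjoint groups of $d-1$ individuals of the support type. One member of each group is supported exactly by the rest of her group and the two literals. The other members have no supporters.
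\item There are $n_0+c$ further individuals of the support type, without supporters.
\end{itemize}
Clearly $z$ is unqualified in $N$.

$(\Rightarrow)$ Let $W$ consist of the opponents of $z$, the set $H$ and the true literals. Both parts have size at least $n_0$. The survivors are exactly $z$ and her supporters, and $z$ is qualified among them.

$(\Leftarrow)$ Let $z\in U$ in a solution. At most $c$ of her opponents lie in $U$, and at most $c$ survive. Thus $|W|\ge n_0$. For each clause, one of its individuals lies in $W$ and is eliminated, so $W$ contains a literal of the clause. For each variable, one of its groups lies in $W$ and has no survivor, so $W$ does not contain both literals. The formula is satisfiable.

\medskip\noindent\textbf{The remaining cases.}
First try all partitions with a part smaller than $n_0$. This suffices if $z$ has a support threshold, since her part must have a lower threshold than $N$. It also suffices if she has a veto-$(-1)$ threshold, since there is then no solution. So let her threshold be veto-$c$ with $c\ge0$. Every individual now has a veto, support-$0$ or support-$1$ threshold.

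Consider a solution $(U,W)$ with $z\in U$ and $|U|,|W|\ge n_0$. Let $Z$ consist of $z$, her at most $c$ opponents in $U$, and $n_0$ of her surviving supporters (all of them, if there are fewer). For $y\in Z$, let $R(y)$ be the set of her supporters or of her opponents, according as she has a support or a veto threshold. We guess the following data:
\begin{itemize}
\item $n_0$ members of each part, and the set $Z$ with the part of each of its members;
\item the set $B$ of the at most $c$ surviving opponents of $z$;
\item for each $y\in Z$, either $n_0$ members of $R(y)$ in her part or, if there are fewer, their complete list.
\end{itemize}
There are polynomially many guesses. Place all guessed members in their parts. When a list is complete, place the rest of $R(y)$ in the other part. For each opponent of $z$ outside $Z\cup B$ who has a support-$1$ threshold, place all her supporters on the side of $z$. For the correct guess, all these placements agree with $(U,W)$. Put everybody else on the side opposite to $z$. This gives a partition $(U',W')$ with $W'\supseteq W$, whose parts have size at least $n_0$.

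Each member of $Z$ has the same first-stage status as before. An opponent of $z$ outside $Z\cup B$ was eliminated in $W$, so her threshold is not support-$0$. She is also eliminated in $W'$: with a veto threshold she has at least as many opponents as before, and with a support-$1$ threshold she has no supporter.

In the new final society, $z$ therefore has at most $|B|\le c$ opponents. She has either at least $n_0$ supporters or at least as many as before. In both cases she is qualified. Testing the partition produced by every guess thus decides the problem.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under (H), we have determined which polynomial-time consent rules are NP-hard to control by adding and by deleting individuals. For rules satisfying participation, we have also classified control by partitioning and located the boundary of polynomial-time solvability. Percentage quotas, the case suggested in~\cite{YD}, resist all three attacks, even with an unlimited budget or, for partitioning, a single target. The same holds for simple majority and for a quota growing as slowly as $\log\log n$.

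Some cases remain open. Without participation we do not classify GCPI, and we do not determine which rules of unbounded but small width have polynomial-time algorithms for GCAI or GCDI. Theorems~\ref{thm:nobudget} and~\ref{thm:single} leave out thresholds whose set of corners is infinite but not dense. Finally, all our hardness results concern the worst case, and the reductions use tallies that meet a quota exactly. It would be interesting to know which consent rules remain hard to control when an attack with a substantial margin is promised to exist.

\section*{Appendix}

We prove Lemma~\ref{lem:good}. Let $b_0<b_1<\cdots$ be the consecutive corners that are at least $4m$. Both $p$ and $q$ are unbounded and $m$ is large, so both are at least $2$ at these corners. Between two consecutive corners, first $p$ increases while $q$ stays constant, and then $q$ increases while $p$ stays constant. Each phase has at least one step.

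If $b_{r+1}-b_r<2m$ for all $r<m$, then $p(b_m)\ge m$ and $q(b_m)\ge m$, so $b_m$ is $m$-good. Otherwise take the least $r$ with $b_{r+1}-b_r\ge2m$. One of the two phases between these corners has at least $m$ steps.
\begin{itemize}
\item If it is the second, then $p$ is constant on $[b_{r+1}-m,b_{r+1}]$ and $q(b_{r+1})\ge m$. So $b_{r+1}$ is $m$-good.
\item If it is the first, then $q$ is constant on $[b_r,b_r+m]$ and $p(b_{r+1})\ge m$. If $p(b_r)\ge m$, then $b_r$ is $m$-good. Otherwise $q(b_{r+1})\ge q(b_r)\ge m$, because $b_r\ge4m$, and so $b_{r+1}$ is $m$-good.
\end{itemize}
The chosen corner is at most the first corner beyond $b_0+2m^2$. By density it has size $m^{O(1)}$, so it can be found by evaluating $p$ at polynomially many sizes. \qed

\end{document}
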